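# On the Sharp Rate and Error Floor of Approximate Schrödinger Bridge with Bounded Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Schrödinger bridges are computed by iterative proportional fitting (IPF), whose projections are only approximate in practice. For a bounded cost $c$ and regularizer $\varepsilon$, Deng et al. (2023) showed that the dual gap contracts by the factor $1-e^{-24\|c\|_\infty/\varepsilon}$, down to a floor proportional to the score error. We determine the worst-case rate and floor. Let $\omega$ be the oscillation of $c/\varepsilon$, and suppose only that every fitted marginal is within relative entropy $\delta$ of its target. The optimal contraction factor is $\tanh^4(\omega/2)$. As $\delta\to0$, the worst floor is asymptotic to $(1+e^\omega)\delta$ for the couplings and to $\tanh^2(\omega/2)(1+e^\omega)\delta$ for the dual gap. For all $\omega$ and all $\delta\le1$, the worst floor for the couplings has order $\sqrt\delta\log(1+e^\omega\sqrt\delta)$. Finally, in every individual problem, the amplification of errors matches the halving time of exact IPF, up to a universal factor and an additive $\omega$.

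## 1. Introduction

The Schrödinger bridge (SB) is the process closest in relative entropy to a reference process among those with two prescribed marginals. The usual solver is IPF, or Sinkhorn's algorithm, which fits the two marginals in turn (Rüschendorf, 1995). In generative modeling each fit is learned, so every iteration introduces a new error. One therefore wants to know how fast the iterates approach the bridge and how close they get. We call the limiting error the *floor*.

For exact IPF with bounded cost, linear convergence follows from Hilbert's projective metric (Franklin & Lorenz, 1989; Chen et al., 2016) or from strong convexity (Carlier, 2022). Spectral rates are known for matrices (Knight, 2008; He, 2026). Rates polynomial in $\varepsilon$ hold under geometric conditions (Chizat et al., 2025; Chiarini et al., 2024). For a single fixed perturbation of the marginals, stability has been proved for the iterates (Deligiannidis et al., 2021) and for the bridge (Eckstein & Nutz, 2022; Ghosal & Nutz, 2022; Chiarini et al., 2024).

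Less is known when the error changes at every step. Chen et al. (2023) obtained sublinear bounds, and Karimi et al. (2023) studied noisy updates with step sizes. The closest work is Deng et al. (2023), continued on bounded domains in Deng et al. (2024). Their main theorem bounds the dual gap $D_k$ of approximate IPF (aIPF) with score error $\epsilon$ by

$$D_k\le\big(1-e^{-24\|c\|_\infty/\varepsilon}\big)^kD_0+O(\epsilon).\tag{1}$$

The constant that their proof gives in $O(\epsilon)$ is exponential in $\|c\|_\infty/\varepsilon$.

We replace (1), under weaker assumptions, by a bound with the *optimal rate and optimal leading constant in the floor* (Theorem 1). We prove matching lower bounds and find the order of the floor beyond the regime of small errors (Theorem 2). We then show that any uniform linear rate of exact IPF carries over to aIPF, with a matching floor (Theorem 3). The main tool is a sharp entropy inequality for bridges in which both marginals are perturbed.

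## 2. Preliminaries

### 2.1. Schrödinger Bridge Problem

Let $\mu_\star,\nu_\star$ be probability measures on measurable spaces $\mathrm X,\mathrm Y$. The dynamic SB problem minimizes $\mathrm{KL}(\mathbb P|\mathbb Q)$ over path measures $\mathbb P$ with these initial and terminal laws. Conditionally on its endpoints, the minimizer agrees with the reference $\mathbb Q$ (Léonard, 2014). Only the joint law of the endpoints is unknown, and we work with this law throughout.

All functions are measurable. We write $\mu(f)=\int f\,\mathrm d\mu$, $\operatorname{osc}f=\sup f-\inf f$, and $(\varphi\oplus\psi)(x,y)=\varphi(x)+\psi(y)$.

## 3. From Schrödinger Bridge to Entropic Optimal Transport

Let $c_\varepsilon=c/\varepsilon$ be bounded. The static bridge $\pi_\star$ minimizes $\pi(c_\varepsilon)+\mathrm{KL}(\pi|\mu_\star\otimes\nu_\star)$ over couplings of $\mu_\star$ and $\nu_\star$. For probability measures $\alpha$ on $\mathrm X$ and $\beta$ on $\mathrm Y$, define

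$$T_\alpha\varphi(y)=-\log\int e^{\varphi(x)-c_\varepsilon(x,y)}\alpha(\mathrm dx),\qquad S_\beta\psi(x)=-\log\int e^{\psi(y)-c_\varepsilon(x,y)}\beta(\mathrm dy).$$

These functions have oscillation at most $\operatorname{osc}c_\varepsilon$.

We call a probability measure $\pi'=e^{\varphi\oplus\psi-c_\varepsilon}\alpha\otimes\beta$ with bounded $\varphi,\psi$ a *bridge*. If $\mu',\nu'$ are its marginals, then $\varphi'=S_\beta\psi$ and $\psi'=T_\alpha\varphi$ satisfy

$$\pi'=e^{\varphi'\oplus\psi'-c_\varepsilon}\mu'\otimes\nu',\qquad \varphi'=S_{\nu'}\psi',\qquad\psi'=T_{\mu'}\varphi'.\tag{2}$$

We call $(\varphi',\psi')$ the *potentials* of $\pi'$. Each pair of marginals has exactly one bridge, and its potentials are unique up to opposite constants (Lemma 6). The bridge of $(\mu_\star,\nu_\star)$ is $\pi_\star$ (Nutz, 2022). Writing $(\varphi_\star,\psi_\star)$ for its potentials, we have

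$$\mathrm{KL}(\pi_\star|\pi')=\mathrm{KL}(\mu_\star|\alpha)+\mathrm{KL}(\nu_\star|\beta)+\mu_\star(\varphi_\star-\varphi)+\nu_\star(\psi_\star-\psi).\tag{3}$$

To *refit* the first marginal of $\pi'$ to $\tilde\mu$ is to form the bridge $\tilde\pi=e^{\varphi'\oplus\psi'-c_\varepsilon}\tilde\mu\otimes\nu'$. This keeps the conditional law of $y$ given $x$. When $\mathrm{KL}(\pi_\star|\pi')$ is finite, (3) gives the usual chain rule

$$\mathrm{KL}(\pi_\star|\tilde\pi)=\mathrm{KL}(\pi_\star|\pi')-\mathrm{KL}(\mu_\star|\mu')+\mathrm{KL}(\mu_\star|\tilde\mu).\tag{4}$$

Refits of the second marginal are defined symmetrically.

### 3.1. Duality for Static Schrödinger Bridges

The dual objective is

$$G(\varphi,\psi)=\mu_\star(\varphi)+\nu_\star(\psi)-\iint e^{\varphi\oplus\psi-c_\varepsilon}\mathrm d(\mu_\star\otimes\nu_\star)+1,$$

and its maximum is $G_\star=\mu_\star(\varphi_\star)+\nu_\star(\psi_\star)$. For bounded $\varphi$, let $\gamma_\varphi=e^{\varphi\oplus T_{\mu_\star}\varphi-c_\varepsilon}\mu_\star\otimes\nu_\star$. This bridge has second marginal $\nu_\star$, and by (3),

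$$F(\varphi):=G_\star-G(\varphi,T_{\mu_\star}\varphi)=\mathrm{KL}(\pi_\star|\gamma_\varphi).$$

### 3.2. Approximate Iterative Proportional Fitting (aIPF)

We study the algorithm of Deng et al. (2023). The measures $\mu_k\approx\mu_\star$ and $\nu_k\approx\nu_\star$ may depend on the past in any way.

**Algorithm 1 (aIPF).** Set $\varphi_0=0$. For $k\ge0$, let

$$\psi_k=T_{\mu_k}\varphi_k,\qquad\varphi_{k+1}=S_{\nu_k}\psi_k.$$

The associated couplings are

$$\pi_{2k}=e^{\varphi_k\oplus\psi_k-c_\varepsilon}\mu_k\otimes\nu_k,\qquad\pi_{2k+1}=e^{\varphi_{k+1}\oplus\psi_k-c_\varepsilon}\mu_{k+1}\otimes\nu_k.$$

Thus $\pi_{2k+1}$ is the refit of $\pi_{2k}$ to $\mu_{k+1}$, and $\pi_{2k+2}$ is the refit of $\pi_{2k+1}$ to $\nu_{k+1}$. We measure the error by

$$D_k=G_\star-G(\varphi_k,\psi_k),\qquad H_n=\mathrm{KL}(\pi_\star|\pi_n).$$

## 4. Sharp Convergence of Entropic Optimal Transport with Bounded Cost

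**Assumption A1 (Bounded cost).** *The cost is measurable and $0<\omega:=\operatorname{osc}c_\varepsilon<\infty$.*

Continuity is not required. We set $\tau=\tanh(\omega/2)$, so that $(1+\tau)/(1-\tau)=e^\omega$. Note that $\omega\le2\|c\|_\infty/\varepsilon$.

**Assumption A2 (Entropy approximation).** *For all $k$, $\mathrm{KL}(\mu_\star|\mu_k)\le\delta$ and $\mathrm{KL}(\nu_\star|\nu_k)\le\delta$.*

Some bounds on the dual gap improve under a stronger condition.

**Assumption A3 (Ratio approximation).** *For all $k$, $\log(\mathrm d\mu_k/\mathrm d\mu_\star)$ and $\log(\mathrm d\nu_k/\mathrm d\nu_\star)$ exist and have oscillation at most $\eta\le1$.*

By Hoeffding's lemma, A3 implies A2 with $\delta=\eta^2/8$.

Deng et al. (2023) assume a score error of at most $\epsilon(1+\|x\|_2)$. For small $\epsilon$, integration gives A3 with $\eta=2R(1+R)\epsilon$ on a convex subset of $\{\|x\|_2\le R\}$, and with $\eta=2\pi\epsilon$ on the unit sphere. On any domain, their proof uses the score bound through their Lemma 7. That lemma states that $f=\mathrm d\mu_k/\mathrm d\mu_\star$ and $1/f$ are both $1+O(\epsilon(1+\|x\|_2^2))$. Since $f-1-\log f\le(f-1)(1-1/f)$, this estimate and their fourth-moment assumption give A2 with $\delta=O(\epsilon^2)$.

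**Approximately linear convergence and proof sketches.** We join the marginals of an iterate to the true marginals by a line segment and follow the corresponding bridges. Each of them has maximal correlation at most $\tau$. Integrating along the segment gives a global entropy inequality with the same constants as its linearization (Lemma 1). Together with (4), this yields a scalar contraction whose fixed point determines the floor (Lemma 2). Lemma 3 passes from couplings to the dual gap. The same segment reduces Theorems 2 and 3 to variance bounds on the potentials (Lemmas 4 and 5).

**Theorem 1.** *Under A1 and A2, for all $n,k\ge0$,*

$$H_n\le\Big(\tau^n\sqrt{D_0}+\sqrt{e^\omega\delta}\Big)^2+\delta,\tag{5}$$

$$D_k\le\Big(\tau^{2k}\sqrt{D_0}+\tau\sqrt{e^\omega\delta}\Big)^2+R_k.\tag{6}$$

*The remainder satisfies $0\le R_k\le4e^{2\omega}\delta$ and $\limsup_kR_k\le\tau^2\delta+C_\omega\delta^{3/2}$, where $C_\omega$ depends only on $\omega$. Under A3, it also satisfies $R_k\le\eta^2$. In particular,*

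$$\limsup_nH_n\le(1+e^\omega)\delta,\qquad\limsup_kD_k\le\tau^2(1+e^\omega)\delta+C_\omega\delta^{3/2}.$$

With $\delta=O(\epsilon^2)$, inequality (6) gives

$$D_k\le\tau^{4k}D_0+O(\tau^{2k}\epsilon+\epsilon^2).$$

Since $\tau\le1-e^{-2\|c\|_\infty/\varepsilon}$, this improves both terms of (1). For exact IPF, decay like $\tau^{4k}$ with a different prefactor also follows from Hilbert's metric. A direct perturbation of that argument under A3 gives a floor $O(e^{2\omega}\eta^2)$, which misses the correct order by a factor $e^\omega$.

To state optimality, let $\mathcal H(\omega,\delta)$ and $\mathcal D(\omega,\delta)$ be the suprema of $\limsup H_n$ and $\limsup D_k$ over all spaces, costs, marginals and runs satisfying A1 and A2. Define $\widetilde{\mathcal D}(\omega,\eta)$ like $\mathcal D$, with A3 in place of A2. The symbol $\asymp$ means equality up to universal factors.

**Theorem 2.** *Let $\omega>0$.*

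*(i) For each $0<\beta<\tau^4$, there is a problem with $\delta=0$ for which $D_k/\beta^k\to\infty$.*

*(ii) As $\delta\downarrow0$, we have $\mathcal H(\omega,\delta)/\delta\to1+e^\omega$ and $\mathcal D(\omega,\delta)/\delta\to\tau^2(1+e^\omega)$.*

*(iii) For all $0<\delta\le1$,*

$$\mathcal H(\omega,\delta)\asymp\sqrt\delta\,\log\big(1+e^\omega\sqrt\delta\big).$$

*For $\omega\ge10$ and $0<\eta\le1$, we also have $\widetilde{\mathcal D}(\omega,\eta)\asymp\eta\log(1+e^\omega\eta)$. The upper bound holds for every $\omega$.*

Under A3 the dual floor is therefore always $O((1+\omega)\eta)$. On bounded convex domains, the exponential constant in the floor of (1) can thus be replaced by one that is linear in $1/\varepsilon$.

Particular problems can behave much better than the worst case. Fix $(c_\varepsilon,\mu_\star,\nu_\star)$ and define two quantities.

- The *halving time* $K$ is the least integer $K\ge1$ such that $K$ exact iterations divide $\mathrm{KL}(\pi_\star|\cdot)$ by at least two, from every bridge with one exact marginal and finite divergence. An iteration consists of two refits, beginning with the other marginal. By Lemma 2, $K$ is finite.
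- The *amplification factor* $\mathcal A$ is the least constant $\mathcal A\ge1$ such that $\limsup H_n\le\mathcal A\delta$ for every $\delta$ and every run satisfying A2.

**Theorem 3.** *Assume A1 and A2, and let $\Lambda=514(K+\omega)$. Then*

$$H_n\le(1-1/\Lambda)^n\,\omega+2\Lambda\delta.\tag{7}$$

*Under A3, for $k\ge1$,*

$$D_k\le(1-1/\Lambda)^{2k-1}\omega+\Lambda\eta^2.\tag{8}$$

*Moreover, $K\le\mathcal A\le1028(K+\omega)$.*

**Corollary 1.** *Suppose in addition that $\mathrm X,\mathrm Y\subset\mathbb R^d$ are open and that $c$ is $C^1$ with $\|\nabla_xc\|_2,\|\nabla_yc\|_2\le L$. Suppose that $\mu_\star$ and $\nu_\star$ satisfy the Poincaré inequality $\operatorname{Var}f\le C_P\,\mathbb E\|\nabla f\|_2^2$. Then (7) and (8) hold with $\Lambda=2+8\omega+32C_PL^2/\varepsilon^2$.*

For small $\varepsilon$ this gives a contraction factor $1-\Omega(\varepsilon^2)$ and a floor $O(\delta/\varepsilon^2)$. Rates of this order for exact IPF are due to Chizat et al. (2025) and Chiarini et al. (2024), under related conditions. They also obtain $1-\Omega(\varepsilon)$ in log-concave settings. Whenever such a rate holds from all starting points, $K=O(1/\varepsilon)$, and Theorem 3 gives aIPF a rate of the same order with floor $O(\delta/\varepsilon)$.

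## 5. Conclusions and Limitation

For bounded costs, we have found the worst-case rate of aIPF and the leading constants of its floors. We have also found the order of the floor for all error levels up to one. In an individual problem, sensitivity to errors is governed by the speed of exact IPF.

Optimality refers to the classes defined by our assumptions, and the extremal examples have two states. Smoother problems can do better, as Corollary 1 shows. We do not know whether the additive $\omega$ in Theorem 3 can be removed, and we have not optimized the universal constants. Unbounded costs are not covered.

## A. Proof of Sharp Convergence with Bounded Cost

We abbreviate $\mu=\mu_\star$ and $\nu=\nu_\star$, and put $\ell(z)=e^z-1-z$. We use the elementary bounds

$$\ell(z)\ge\frac{\min(z^2,|z|)}e,\qquad\ell(z)\le z^2\ \ (|z|\le1),\qquad\ell(z)\ge\frac{e^z}2\ \ (z\ge2),\qquad\ell(z)\ge1\ \ (z\le-2).\tag{9}$$

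Two standard tools, Lemmas 6 and 7, are proved in Section A.1.

For a bridge $\pi'$ with marginals $\mu',\nu'$ and finite $\mathrm{KL}(\pi_\star|\pi')$, write

$$H=\mathrm{KL}(\pi_\star|\pi'),\qquad A=\mathrm{KL}(\mu|\mu'),\qquad B=\mathrm{KL}(\nu|\nu'),\qquad M=A+B.$$

For $t\in[0,1]$, let $\pi^t$ be the bridge with marginals $\mu^t=\mu+t(\mu'-\mu)$ and $\nu^t=\nu+t(\nu'-\nu)$. Write its potentials as $(\varphi_\star+u^t,\psi_\star+v^t)$, and set

$$J(t)=(\mu'-\mu)(u^t)+(\nu'-\nu)(v^t).$$

The first lemma draws on three known ideas. Relative entropy between bridges is a Bregman divergence in the marginals (Léger, 2021). The potentials can be differentiated by the implicit function theorem (Carlier & Laborde, 2020). Quadratic bounds can be integrated along mixtures to give entropy bounds (Choi et al., 1994).

**Lemma 1.** *The map $t\mapsto\mathrm{KL}(\pi_\star|\pi^t)$ is nondecreasing, and*

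$$(1-\tau^2)H\le A+B+2\tau\sqrt{AB},\tag{10}$$

$$H\le M+2\sup_t|J(t)|.\tag{11}$$

**Proof.** Let $\mathcal B$ be the Banach space of bounded functions on $\mathrm X$ modulo constants, with norm $\operatorname{osc}$. The map $(t,\varphi)\mapsto S_{\nu^t}T_{\mu^t}\varphi$ is $C^1$ on a neighborhood of $[0,1]\times\mathcal B$. Indeed, it is composed of exponentials, integral operators affine in $t$, and logarithms of functions bounded away from zero. By Lemma 6, its derivative in $\varphi$ has norm at most $\tau^2<1$ for $t\in[0,1]$. The implicit function theorem shows that its unique fixed point is $C^1$ in $t$. Normalizing $u^t$ to vanish at a fixed point of $\mathrm X$, we find that $u^t$ and $v^t$ are $C^1$ on $[0,1]$ in the supremum norm.

For $0<t<1$, define the bounded functions

$$a_t=\frac{\mathrm d(\mu'-\mu)}{\mathrm d\mu^t},\qquad b_t=\frac{\mathrm d(\nu'-\nu)}{\mathrm d\nu^t}.$$

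They have mean zero under $\mu^t$ and $\nu^t$. Norms and inner products at time $t$ are those of $L^2(\mu^t)$ and $L^2(\nu^t)$. For $p>0$ and $q\ge0$,

$$\int_0^t\frac{r(q-p)^2}{p+r(q-p)}\,\mathrm dr=t(q-p)+p\log\frac p{p+t(q-p)},$$

and the identity extends to $p=0$. Applying it to densities of $\mu$ and $\mu'$ and using Tonelli's theorem gives

$$\mathrm{KL}(\mu|\mu^t)=\int_0^tr\|a_r\|^2\mathrm dr,\qquad\mathrm{KL}(\nu|\nu^t)=\int_0^tr\|b_r\|^2\mathrm dr.\tag{12}$$

Let $P$ be conditional expectation given $x$ under $\pi^t$. Its adjoint $P^*$ is conditional expectation given $y$. Differentiating (2) yields

$$\dot u+P(\dot v+b)=0,\qquad\dot v+P^*(\dot u+a)=0.\tag{13}$$

Integrating the first equation gives $\mu^t(\dot u)+\nu^t(\dot v)=0$. Hence $W(t):=-\mu(u^t)-\nu(v^t)$ satisfies $W'(t)=tJ'(t)$. By (3) and integration by parts,

$$H=M+W(1)=M+J(1)-\int_0^1J(t)\,\mathrm dt,$$

which proves (11).

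Let $\xi$ and $\zeta$ be $\dot u+a$ and $\dot v+b$ with their means subtracted. These means are opposite, so (13) becomes

$$\xi+P\zeta=a,\qquad\zeta+P^*\xi=b.$$

Since $J'=\langle a,\dot u\rangle+\langle b,\dot v\rangle$, equations (3) and (12) give

$$\mathrm{KL}(\pi_\star|\pi^t)=\int_0^trQ(r)\,\mathrm dr,\qquad Q(t)=\langle a,\xi\rangle+\langle b,\zeta\rangle=\pi^t\big((\xi\oplus\zeta)^2\big)\ge0.$$

This proves monotonicity.

By Lemma 6, $\|\xi\|\le\|a\|+\tau\|\zeta\|$ and $\|\zeta\|\le\|b\|+\tau\|\xi\|$. Thus $(1-\tau^2)\|\xi\|\le\|a\|+\tau\|b\|$, and symmetrically for $\zeta$. It follows that

$$(1-\tau^2)Q\le\|a\|^2+\|b\|^2+2\tau\|a\|\|b\|.$$

Integrate against $t\,\mathrm dt$, and apply (12) and the Cauchy–Schwarz inequality to obtain (10). □

**Lemma 2.** *Suppose $B\le\delta$. Put $s=\sqrt{e^\omega\delta}$, $E=H-B$ and $E^+=H-A$. For every $z\ge0$,*

$$\sqrt E\le s+z\quad\Longrightarrow\quad\sqrt{E^+}\le s+\tau z.$$

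*The same holds with the marginals exchanged. In particular, if one marginal is exact, an exact refit of the other multiplies the divergence by at most $\tau^2$.*

**Proof.** Let $\sigma=\sqrt{1-\tau^2}$. Inequality (10) can be written as $\sigma^2E\le(\sqrt A+\tau\sqrt B)^2$. Therefore

$$E^+=E+B-A\le\Phi(E):=E+\delta-\big(\sigma\sqrt E-\tau\sqrt\delta\big)_+^2.$$

If $\sigma\sqrt E\le\tau\sqrt\delta$, then $\Phi(E)=E+\delta$. Otherwise $\Phi(E)=(\tau\sqrt E+\sigma\sqrt\delta)^2$. Hence the continuous function $\Phi$ is nondecreasing. We have $\sigma s=(1+\tau)\sqrt\delta$ and $\sigma\sqrt\delta=(1-\tau)s$. So the second formula applies at $(s+z)^2$ and gives $\Phi((s+z)^2)=(s+\tau z)^2$. The last claim is the case $\delta=0$, together with (4). □

Next we compare the dual gap with $F$. Define

$$h_y=e^{\varphi_k+T_\mu\varphi_k(y)-c_\varepsilon(\cdot,y)},\qquad\rho_k(y)=\mu_k(h_y),\qquad R_k=\nu\big(\ell(-\log\rho_k)\big).$$

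Then $\mu(h_y)=1$ and $\psi_k=T_\mu\varphi_k-\log\rho_k$. Substitution into $G$ gives

$$D_k=F(\varphi_k)+R_k.\tag{14}$$

**Lemma 3.** *The remainder $R_k$ satisfies the bounds stated in Theorem 1.*

**Proof.** Clearly $R_k\ge0$. Under A3 we have $|\log\rho_k|\le\eta$, so $R_k\le\eta^2$ by (9).

Under A2, fix $y$ and rescale $h_y$ to a function $h$ with values in $[1,e^{2\omega}]$. Put $p=\mu(h)$ and $q=\mu_k(h)$, so that $\rho_k(y)=q/p$ and $p,q\ge1$. Then

$$\ell(-\log\rho_k)\le\frac{(p-q)^2}{pq}\le4(\sqrt p-\sqrt q)^2\le4\int h\big(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\mu_k}\big)^2\le4e^{2\omega}\delta.$$

The third step is the triangle inequality in $L^2$. The last step bounds the squared Hellinger distance by relative entropy.

For the limiting bound, the constants in $O(\cdot)$ depend only on $\omega$. By Pinsker's inequality, replacing $\mu_k$ by $\mu$, or $\nu_k$ by $\nu$, changes an update by $O(\sqrt\delta)$ in the supremum norm. By Lemma 6, $\theta_k=\operatorname{osc}(\varphi_k-\varphi_\star)$ then satisfies $\theta_{k+1}\le\tau^2\theta_k+O(\sqrt\delta)$. Hence $\limsup\theta_k=O(\sqrt\delta)$.

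Define $h_y^\star$ and $\rho_k^\star=\mu_k(h^\star_y)$ with $\varphi_\star$ in place of $\varphi_k$. Both $\rho_k$ and $\rho_k^\star$ lie in $[e^{-2\omega},e^{2\omega}]$ and equal $1+O(\sqrt\delta)$. Their difference is $(\mu_k-\mu)(h_y-h_y^\star)=O(\theta_k\sqrt\delta)$. Also $\nu(\rho_k^\star)=1$. Both $\ell(\log\rho)$ and $\ell(-\log\rho)$ equal $\frac12(\rho-1)^2+O(|\rho-1|^3)$ on this interval, so

$$R_k=\mathrm{KL}(\nu|\rho_k^\star\nu)+O(\delta^{3/2}+\theta_k\delta).$$

Now use (12) with $\mu'=\mu_k$ and $\nu'=\rho_k^\star\nu$. For these marginals $\pi^t=\mu^t(\mathrm dx)\pi_\star(\mathrm dy|x)$, and therefore $b_t=P^*a_t$. Lemma 6 gives $\|b_t\|\le\tau\|a_t\|$, so $\mathrm{KL}(\nu|\rho_k^\star\nu)\le\tau^2\delta$. □

**Proof of Theorem 1.** The most recently fitted marginal of $\pi_n$ is the second for even $n$ and the first for odd $n$. Let $\delta_n\le\delta$ be its error, measured as in A2, and let $m_n$ be the error of the other marginal. By (3), each $H_n$ is finite. By (4),

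$$H_{n+1}=H_n-m_n+\delta_{n+1}.\tag{15}$$

Thus $E_n:=H_n-\delta_n$ satisfies $E_{n+1}=H_n-m_n$, which is the situation of Lemma 2.

We first bound $E_0$. Let $r=\int h_y\,\nu(\mathrm dy)$, with $k=0$, so that $r\mu$ is the first marginal of $\gamma_{\varphi_0}$. Since $\varphi_0=0$, we have $r\le e^\omega$. The inequality $(r-1)^2\le2\max(1,r)(r-1-\log r)$ and data processing give

$$\operatorname{Var}_\mu r\le2e^\omega\,\mathrm{KL}(\mu|r\mu)\le2e^\omega F(0).$$

By (3), $E_0\le\delta+F(0)+\nu(\log\rho_0)$. Moreover $\nu(\log\rho_0)\le\nu(\rho_0)-1=\mu_0(r-1)$. Lemma 7 now yields

$$E_0\le\delta+F(0)+(e^\omega-1)\delta+2\sqrt{e^\omega\delta F(0)}=\big(s+\sqrt{F(0)}\big)^2.$$

Since $F(0)\le D_0$ by (14), induction with Lemma 2 gives

$$\sqrt{E_n}\le s+\tau^n\sqrt{D_0}.\tag{16}$$

This proves (5).

For $k\ge1$, refit the first marginal of $\pi_{2k-1}$ to $\mu$. The resulting bridge has divergence $E_{2k-1}$ and an exact first marginal. Refitting its second marginal to $\nu$ produces $\gamma_{\varphi_k}$. By Lemma 2 and (14),

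$$D_k\le\tau^2E_{2k-1}+R_k.\tag{17}$$

Combining (16), (17) and Lemma 3 proves (6) and the remaining claims. The case $k=0$ of (6) is immediate. □

For the other two theorems we need to control the potentials. Given a bridge $\pi'$, put $u=\varphi'-\varphi_\star$ and $v=\psi'-\psi_\star$. Both have oscillation at most $2\omega$. Define

$$\mathcal V(h)=\sup\big\{\operatorname{Var}_\mu u+\operatorname{Var}_\nu v:\ \pi'\text{ a bridge with }\mathrm{KL}(\pi_\star|\pi')\le h\big\}.$$

In particular $\mathcal V(h)\le2\omega^2$.

**Lemma 4.** *Every bridge with finite $H$ satisfies*

$$H\le(1+4\omega)M+\sqrt{8M\,\mathcal V(H)}.$$

*If $\mathcal V(h)\le\Gamma h$ for all $h$, then $H\le(2+8\omega+8\Gamma)M$.*

**Proof.** By the monotonicity in Lemma 1, $\operatorname{Var}_\mu u^t+\operatorname{Var}_\nu v^t\le\mathcal V(H)$. Apply Lemma 7 to $\pm(u^t-\mu(u^t))$ and $\pm(v^t-\nu(v^t))$. With the Cauchy–Schwarz inequality, this gives $|J(t)|\le2\omega M+\sqrt{2M\mathcal V(H)}$. The first claim follows from (11). For the second, use $\sqrt{8M\Gamma H}\le H/2+4\Gamma M$. □

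**Lemma 5.** *For all $h\ge0$,*

*(a) $\mathcal V(h)\le\big(5+2\log(1+e^\omega h)\big)^2+44\omega^2h$;*

*(b) $\mathcal V(h)\le(64K+22\omega)h$.*

**Proof.** Fix a bridge with $\mathrm{KL}(\pi_\star|\pi')\le h$. Let $(X,Y)$ and $(X',Y')$ be independent with law $\pi_\star$, and put $Z=u(X)-u(X')$. Then $|Z|\le2\omega$ and $\mathbb EZ^2=2\operatorname{Var}_\mu u$. By the symmetry between $u$ and $v$, it suffices to bound $\mathbb EZ^2$ by each right-hand side.

(a) Put $f=-\log(\mathrm d\mu/\mathrm d\mu')$ and $g=-\log(\mathrm d\nu/\mathrm d\nu')$. Then

$$w:=-\log(\mathrm d\pi_\star/\mathrm d\pi')=(u+f)\oplus(v+g).$$

Since $\pi_\star(e^w)\le1$, we have $\pi_\star(\ell(w))\le h$. Similarly $\mu(\ell(f))\le A\le h$. Let $\Omega$ be the event that $w(X,Y)$, $w(X',Y')$, $f(X)$ and $f(X')$ all lie in $[-1,1]$. By (9) and Markov's inequality, $\mathbb P(\Omega^c)\le4eh$.

On $\Omega$, the additive form of $w$ gives

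$$|w(X,Y')-Z|\le3,\qquad|w(X',Y)+Z|\le3.$$

If also $|Z|\ge5$, then one of these two values of $w$ is at least $|Z|-3\ge2$, and the other is at most $-2$. By (9), the variable $Z^*=\max(1,|Z|\mathbf 1_\Omega)$ therefore satisfies

$$e^{Z^*}\le e^5+2e^3\,\ell(w(X,Y'))\,\ell(w(X',Y)).$$

The density $\kappa$ of $\pi_\star$ with respect to $\mu\otimes\nu$ obeys $\kappa(x,y)\kappa(x',y')\le e^{2\omega}\kappa(x,y')\kappa(x',y)$. Hence the product of the two $\ell$ terms has expectation at most $e^{2\omega}h^2$, and

$$\mathbb Ee^{Z^*}\le e^5(1+e^\omega h)^2.$$

The function $\log^2$ is increasing and concave on $[e,\infty)$. Jensen's inequality gives $\mathbb E(Z^*)^2\le(5+2\log(1+e^\omega h))^2$. The event $\Omega^c$ contributes at most $16e\omega^2h\le44\omega^2h$ to $\mathbb EZ^2$.

(b) We bound the length of an exact trajectory, in the spirit of Otto & Villani (2000). Set $\phi_0=\varphi'$, $\phi_{j+1}=S_\nu T_\mu\phi_j$, and $F_j=F(\phi_j)$. Two exact refits turn $\pi'$ into $\gamma_{\varphi'}$, so $F_0\le h$. By the definition of $K$, $F_{iK}\le2^{-i}h$.

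Put $z_j=\phi_j-\phi_{j+1}$. The first marginal of $\gamma_{\phi_j}$ is $e^{z_j}\mu$, so (4) gives

$$\mu(\ell(z_j))=\mathrm{KL}(\mu|e^{z_j}\mu)\le F_j-F_{j+1}.$$

Split $z_j=z_j'+z_j''$, where $z_j'=z_j\mathbf 1_{|z_j|\le1}$. By (9), and the Cauchy–Schwarz inequality on each block of $K$ indices,

$$\sum_j\|z_j''\|_{L^1(\mu)}\le eh,\qquad\sum_j\|z_j'\|_{L^2(\mu)}\le\sum_{i\ge0}\sqrt{eK2^{-i}h}\le\sqrt{32Kh}.$$

By Lemma 6, $\operatorname{osc}(\phi_j-\varphi_\star)\to0$, so $Z=\sum_j(z_j(X)-z_j(X'))$. The splitting gives $Z=Z_1+Z_2$ with $\mathbb EZ_1^2\le64Kh$ and $\mathbb E|Z_2|\le2eh$. Finally,

$$\mathbb EZ^2=\mathbb EZZ_1+\mathbb EZZ_2\le\tfrac12\mathbb EZ^2+\tfrac12\mathbb EZ_1^2+2\omega\,\mathbb E|Z_2|.$$

Thus $\mathbb EZ^2\le(64K+8e\omega)h$, and $8e\le22$. □

**Proof of Theorem 2.** *Upper bounds.* Those in (ii) follow from Theorem 1. For (iii), let $d=\sqrt\delta\le1$ and $N=e^\omega d$, and let $C$ denote universal constants. We claim that every bridge with $M\le3\delta$ satisfies

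$$H\le h_\delta:=Cd\log(1+N).\tag{18}$$

There are three cases.

1. If $N\le1$, then (10) gives $H\le M/(1-\tau)\le3dN$, which implies (18).
2. If $d\ge e^{-\omega/2}$, then $\log(1+N)\ge\max(\log2,\omega/2)$. Lemma 4 with $\mathcal V\le2\omega^2$ gives $H\le C(1+\omega)d$, which implies (18).
3. Otherwise $N>1$ and $d<e^{-\omega/2}$, so $\omega d$ and $\omega\sqrt d$ are universally bounded. Put $q=H/d$. Lemmas 4 and 5(a), with $\log(1+Nq)\le\log(1+N)+\log(1+q)$, give
$$q\le C\big(1+\log(1+N)+\log(1+q)+\sqrt q\big).$$
The last two terms are sublinear in $q$ and can be absorbed. Since $N>1$, we get $q\le C\log(1+N)$.

If $H_n>h_\delta$, then (18) forces $m_n>2\delta$, and (15) gives $H_{n+1}\le H_n-\delta$. In all cases $H_{n+1}\le H_n+\delta$. Hence

$$\limsup H_n\le h_\delta+\delta\le Cd\log(1+N).$$

Under A3, (17) gives $D_k\le H_{2k-1}+\eta^2$. Taking $\delta=\eta^2/8$ proves the upper bound on $\widetilde{\mathcal D}$.

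*The model for the lower bounds.* Let $\mathrm X=\mathrm Y=\{-1,1\}$ and $c_\varepsilon(x,y)=-\omega xy/2$. Let $\mathsf m_t(x)\propto e^{tx}$, a law with mean $\tanh t$. Put $g(z)=\operatorname{artanh}(\tau\tanh z)$. As a function of $y$,

$$\sum_xe^{zx+\omega xy/2}\propto e^{g(z)y}.\tag{19}$$

*The rate.* Run exact IPF with $\mu=\mathsf m_t$, $\nu=\mathsf m_0$ and $t>0$. By (19), $\varphi_k(x)=p_kx+\text{const}$, where $p_0=0$ and $p_{k+1}=g(g(p_k+t))$. Since $0<g'\le\tau$, the sequence increases strictly to a limit $p_\star\le\tau^2t/(1-\tau^2)$.

The function $p\mapsto F(px)$ is smooth and has minimum zero at $p_\star$. Its second derivative is a positive average of conditional variances. Consequently

$$D_{k+1}/D_k\to\big((g\circ g)'(p_\star+t)\big)^2.$$

This limit tends to $\tau^4$ as $t\downarrow0$, which proves (i).

*The floors.* By (19), the bridge $\Pi_z\propto e^{z(x-y)+\omega xy/2}$ has marginals $(\mathsf m_t,\mathsf m_{-t})$ with $t=z-g(z)$. This relation is $\tanh(z-t)=\tau\tanh z$, or equivalently

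$$\sinh(2z-t)=e^\omega\sinh t.\tag{20}$$

For $t>0$, take $(\mu,\nu)=(\mathsf m_t,\mathsf m_{-t})$ and $(\mu_k,\nu_k)=(\mathsf m_{-t},\mathsf m_t)$ for all $k$. Then A2 holds with $\delta=2t\tanh t$. If $t\le1/4$, then A3 holds with $\eta=4t$.

We have $\pi_\star=\Pi_z$, and by Lemma 6 the iterates converge to $\Pi_{-z}$. These two measures have the same normalizing constant, so

$$H_\infty:=\lim H_n=4z\tanh t.$$

The double integral in $G(\varphi_k,\psi_k)$ converges to $\Pi_{-z}(e^{2tx}e^{-2ty})$. Each of the two factors has mean one under $\Pi_{-z}$, and $e^{2tx}=\cosh2t+x\sinh2t$. Using (3), we obtain

$$D_\infty:=\lim D_k=H_\infty-2\delta-\sinh^2(2t)\operatorname{Cov}_{\Pi_{-z}}(x,y).\tag{21}$$

As $t\downarrow0$, (20) gives $2z\sim(1+e^\omega)t$. Also $\delta\sim2t^2$, and the covariance tends to $\tau$. Hence

$$\frac{H_\infty}\delta\to1+e^\omega=\frac2{1-\tau},\qquad\frac{D_\infty}\delta\to\frac2{1-\tau}-2-2\tau=\tau^2(1+e^\omega).$$

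This proves (ii).

For $0<\delta\le1$, the corresponding $t$ lies in $[\sqrt{\delta/2},1]$, so $\tanh t\ge3t/4$. By (20), $2z\ge\log(1+e^\omega t)$. Concavity of the logarithm gives

$$H_\infty\ge\tfrac32t\log(1+e^\omega t)\ge\tfrac34\sqrt\delta\log\big(1+e^\omega\sqrt\delta\big)\ge\tfrac34\omega\delta.$$

The middle expression is the required lower bound on $\mathcal H$.

If $t=\eta/4\le1/4$, then $\delta\asymp\eta^2$ and $\sinh^2(2t)\le3\delta$. For $\omega\ge10$, (21) gives $D_\infty\ge H_\infty-5\delta\ge H_\infty/3$. This completes (iii). □

**Proof of Theorem 3.** By Lemmas 4 and 5(b), every bridge with finite $H$ satisfies

$$H\le(2+512K+184\omega)M\le\Lambda M.$$

Thus $m_n\ge H_n/\Lambda-\delta$, and (15) gives

$$H_{n+1}\le(1-1/\Lambda)H_n+2\delta.$$

Jensen's inequality applied to $\psi_\star=T_\mu\varphi_\star$ gives $G_\star\le\sup c_\varepsilon$. Also $\psi_0\ge\inf c_\varepsilon$. Hence $H_0\le\omega+2\delta$ by (3), and iteration proves (7). Under A3, take $\delta=\eta^2/8$ and use (17) with $R_k\le\eta^2$. Since $\Lambda\ge2$, this proves (8). Inequality (7) also gives $\mathcal A\le2\Lambda$.

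For the converse, let $\gamma$ be a bridge with marginals $(\mu,\nu')$ and finite divergence. Run aIPF with $\mu_k=\mu$ and $\nu_k=\nu'$ for all $k$. By Lemma 6, $\varphi_k\oplus\psi_k$ converges uniformly to the sum of the potentials of $\gamma$. By (3), $H_{2k}\to\mathrm{KL}(\pi_\star|\gamma)$. Therefore

$$\mathrm{KL}(\pi_\star|\gamma)\le\mathcal A\,\mathrm{KL}(\nu|\nu').$$

The same holds with the marginals exchanged. By (4), each refit of exact IPF multiplies the divergence by at most $1-1/\mathcal A$. Hence $K\le\lceil\frac12\mathcal A\log2\rceil\le\mathcal A$, because $\mathcal A\ge1$. □

**Proof of Corollary 1.** Differentiating (2) in $x$ gives

$$\nabla u(x)=\int\nabla_xc_\varepsilon(x,y)\,\big(\pi'(\mathrm dy|x)-\pi_\star(\mathrm dy|x)\big).$$

By Pinsker's inequality,

$$\|\nabla u(x)\|_2^2\le2L^2\varepsilon^{-2}\,\mathrm{KL}\big(\pi_\star(\cdot|x)\,\big|\,\pi'(\cdot|x)\big).$$

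Integrate against $\mu$, and apply the chain rule and the Poincaré inequality. The same argument applies to $v$, so $\mathcal V(h)\le4C_PL^2\varepsilon^{-2}h$. Lemma 4 gives $H\le\Lambda M$ with the stated $\Lambda$. The proof of (7) and (8) used only this inequality and $\Lambda\ge2$. □

### A.1. Auxiliary Results

The first result goes back to Birkhoff (1957) and Hopf (1963).

**Lemma 6.** *The maps $T_\alpha$ and $S_\beta$, and their derivatives, contract the oscillation seminorm by the factor $\tau$. Hence (2) has a unique solution modulo constants for each pair of marginals. For every bridge, the conditional expectations $P$ and $P^*$ have norm at most $\tau$ on mean-zero $L^2$ functions.*

**Proof.** The derivative of $T_\alpha$ at $\varphi$ is minus the Markov kernel proportional to $e^{\varphi(x)-c_\varepsilon(x,y)}\alpha(\mathrm dx)$. Put $\lambda=e^{2\omega}$. The density ratio of any two rows of this kernel has mean one and lies in an interval $[m,\lambda m]$. By convexity of $z\mapsto(z-1)_+$, the total variation distance between the rows is at most

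$$\frac{(\lambda m-1)(1-m)}{(\lambda-1)m}=\frac{\lambda+1-\lambda m-1/m}{\lambda-1}\le\frac{\sqrt\lambda-1}{\sqrt\lambda+1}=\tau.$$

So the kernel contracts oscillation by $\tau$. Integrating along segments gives the claim for $T_\alpha$, and the argument for $S_\beta$ is the same. Banach's fixed point theorem gives existence and uniqueness in (2).

The operators $P$ and $P^*$ are kernels of this form. Let $f$ be bounded, with mean zero and $\|f\|=1$. Jensen's inequality for the spectral measure of $PP^*$ gives

$$\|P^*f\|^{2n}\le\langle f,(PP^*)^nf\rangle\le\tau^{2n}\operatorname{osc}f.$$

Letting $n\to\infty$ yields $\|P^*f\|\le\tau$. Density of bounded functions and adjointness finish the proof. □

The second result is a form of Bernstein's inequality.

**Lemma 7.** *Let $f$ be bounded, with $\mu(f)=0$ and $f\le m$. If $A=\mathrm{KL}(\mu|\mu')<\infty$, then*

$$\mu'(f)\le mA+\sqrt{2A\,\mu(f^2)}.$$

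**Proof.** For $\theta>0$, put $\lambda=1/(m+\theta)$. The Donsker–Varadhan inequality gives

$$\mu(\log(1-\lambda f))\le A+\log\mu'(1-\lambda f)\le A-\lambda\mu'(f).$$

For $z\le\lambda m$ we have $-\log(1-z)\le z+z^2/(2(1-\lambda m))$. Therefore

$$\mu'(f)\le(m+\theta)A+\frac{\mu(f^2)}{2\theta}.$$

Taking the infimum over $\theta>0$ proves the claim. □
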